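# A BLOCK LIFTING ALGORITHM FOR GENERALIZED COUPLED SYLVESTER-TRANSPOSE MATRIX EQUATIONS OVER BISYMMETRIC OR SKEW-ANTI-SYMMETRIC MATRICES IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider three coupled Sylvester-transpose equations with $m\times m$ right-hand sides and bisymmetric or skew-anti-symmetric $n\times n$ unknowns. Yan and Ma proved that a conjugate gradient method solves them in at most $3m^2+1$ steps, provided they are consistent and no round-off occurs. We give a Las Vegas algorithm that needs neither assumption. Let $\nu=\min\{m,n\}$, let the data be $L$-bit integers, and let an upper bound $\kappa$ on the condition number be given. The algorithm finds the least norm least squares solution to relative error $\varepsilon$. A trial makes $15\nu+30$ block steps, each on $\nu+1$ vectors, and succeeds with probability at least $3/4$. For $m=n$ and any fixed $\eta>0$, the expected cost is $O(n^{33/8+\eta}(L+\log(n\kappa/\varepsilon))^{1+\eta})$ bit operations. With the same bounds on matrix multiplication, the exponent for the conjugate gradient method is $17/4$, even in exact arithmetic.

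**Keywords** Coupled Sylvester-transpose matrix equations, Bisymmetric matrix, Least norm solution, Bit complexity, Lattice reduction.

**MSC(2010)** 65F10, 15A24, 65Y20, 11Y16.

## 1. Introduction

Linear matrix equations with structured unknowns arise in control and system theory, and many finite iterative methods have been designed for them. Cai and Chen [2] computed least squares bisymmetric solutions of
$$A_1XB_1=C_1,\qquad A_2XB_2=C_2 .$$
Dehghan and Hajarian [4] treated coupled Sylvester equations over generalized bisymmetric matrices. Xie, Huang and Ma [21] treated
$$AXB+CY^TD=S_1,\qquad EX^TF+GYH=S_2$$
over reflexive matrices. Huang and Ma [8] obtained least norm least squares solutions of inconsistent Sylvester equations. Yan and Ma [22] studied
$$\begin{cases}A_1X^TB_1+C_1YD_1+E_1ZF_1=G_1,\\ A_2XB_2+C_2Y^TD_2+E_2ZF_2=G_2,\\ A_3XB_3+C_3YD_3+E_3Z^TF_3=G_3,\end{cases}\tag{1.1}$$
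where $A_i,C_i,E_i$ are $m\times n$, $B_i,D_i,F_i$ are $n\times m$, and $G_i$ is $m\times m$. Their main theorem says that a modified conjugate gradient (MCG) method reaches a structured solution of a consistent system (1.1) in at most $3m^2+1$ steps. All these termination results assume exact arithmetic.

Put $\nu=\min\{m,n\}$. Let $\omega$ be the exponent of square matrix multiplication, and let $\omega_2$ be the exponent for multiplying a $\nu\times\nu$ matrix by a $\nu\times\nu^2$ matrix. By [15] and [20, Corollary 1.2], in characteristic zero
$$\omega\le 9/4,\qquad \omega_2\le 25/8. \tag{1.2}$$
Eq.(1.1) reduces to a linear system of order $N=3\nu^2$. Elimination therefore has exponent $2\omega\le9/2$ in $\nu$. The MCG method can need order $\nu^2$ steps (Example 4.1), which gives exponent $2+\omega\le 17/4$.

In exact arithmetic, block methods [3, 6, 14] shorten the iteration and allow the use of rectangular multiplication. The difficulty is to keep this gain in finite precision. The block Krylov solver of Peng and Vempala [16], sharpened by Nie [13], uses a word length proportional to the number of block steps. The closest result to ours is that of Kelner [9], who solves a system of order $N$ with $s$ nonzero entries in $\tilde O(sN\log(\kappa/\varepsilon))$ bit operations. This is the price of about $N$ matrix-vector products at low precision. For (1.1), $N$ consecutive products give the exponent $2+\omega$ again, even when they are evaluated in matrix form.

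In this paper we obtain $O(\nu)$ block steps and the exponent
$$1+\omega_2\le 33/8$$
in bit operations, apart from a cubic term for pre- and postprocessing (Theorem 4.1). We assume integer data, which covers fixed-point data after scaling, and a known bound on the condition number. The system may be inconsistent and may have any rank. The algorithm is randomized, and its output always has the prescribed relative accuracy.

The iteration is Dixon's $p$-adic lifting [5], applied to a regularized matrix that is congruent to the identity modulo $p$. We claim no novelty for the one-vector form of this scheme, and refer to [9] for solvers that cost about $N$ products. Our contribution is to stop a block lifting after $O(\sqrt N)$ steps and to recover the solution by lattice reduction. The reduction plays the part of matrix Padé approximation in the block Wiedemann method [3].

The lattice has dimension $d=O(\nu)$ and entries of $\beta\ge d$ bits. The bound $d^{4+\eta}\beta^{1+\eta}$ of Neumaier and Stehlé [12] is too large for our purpose, and the faster algorithms of [10, 17] are analyzed under heuristic assumptions. We therefore prove a bound $d^{3+\eta}\beta^{1+\eta}$ for the triangular bases that occur here. The reduction is of LLL type [11]. Reduction by blocks goes back to Schönhage [18], recursion on overlapping blocks is used in [10, 12], and a related notion of drop is used in [17].

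We use the following notation. Logarithms have base 2. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ is the largest absolute row sum. The Loewner order is $\preceq$. The $i$-th successive minimum of a lattice $\Lambda$ is $\lambda_i(\Lambda)$, and $\Lambda^*$ is the dual lattice. A triple of matrices is identified with the vector of its entries, so its norm is the Frobenius norm. Finally, $S=[e_n,\dots,e_1]$.

**Definition 1.1.** A real $n\times n$ matrix $X$ is *bisymmetric* if $X^T=X=SXS$, and *skew-anti-symmetric* if $X^T=X=-SXS$. We fix one of these two spaces and call it $\mathbb S$.

**Definition 1.2.** The *least norm least squares solution* $x^\dagger$ of (1.1) is the shortest triple in $\mathbb S^3$ among those that minimize the norm of the residual. The *condition number* of (1.1) is the ratio of the largest to the smallest nonzero singular value of its left-hand side, viewed as a linear map on $\mathbb S^3$. It is taken to be 1 for the zero map.

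For a consistent system, $x^\dagger$ is the least norm solution studied in [22].

Section 2 gives the lattice reduction. Section 3 presents the iteration and proves that it solves the regularized equations. Section 4 derives the least norm solution, and Section 5 concludes.

## 2. The lattice reduction algorithm

Let $B=(b_1,\dots,b_d)$ be a lattice basis. Write $B^TB=\mu^T\Delta\mu$, with $\mu$ unit upper triangular and $\Delta=\mathrm{diag}(4^{\ell_1},\dots,4^{\ell_d})$. Thus $2^{\ell_i}$ is the length of the $i$-th Gram–Schmidt vector. For an interval $I$ of indices, put
$$\Gamma_I=\mu_{II}^T\Delta_{II}\mu_{II},\qquad \mathrm{drop}(I)=\max\{\ell_u-\ell_v:\ u\le v,\ u,v\in I\}.$$
The matrix $\Gamma_I$ is the Gram matrix of the vectors $b_i$, $i\in I$, projected orthogonally to the vectors preceding $I$. If the vectors indexed by $I$ are transformed by a unimodular matrix $E$, then $\Gamma_I$ becomes $E^T\Gamma_IE$ and the $\ell_i$ outside $I$ do not change.

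A *$\tau$-approximation* of $\Gamma_I$ is a factored matrix $\tilde\Gamma=\tilde\mu^T\tilde\Delta\tilde\mu$ such that $\tilde\Delta$ is diagonal, $\tilde\mu$ is unit upper triangular, and
$$|\tilde\mu_{ij}|\le1,\qquad e^{-\tau}\Gamma_I\preceq\tilde\Gamma\preceq e^{\tau}\Gamma_I. \tag{2.1}$$
For a subinterval $I'$, the matrix $\Gamma_{I'}$ is a Schur complement in a leading principal submatrix of $\Gamma_I$. Both operations are monotone and homogeneous. Hence restricting $\tilde\mu$ and $\tilde\Delta$ to $I'$ gives a $\tau$-approximation of $\Gamma_{I'}$. In particular, $\tilde\Delta_{ii}$ is within a factor $e^\tau$ of $4^{\ell_i}$.

Fix integers $J\ge1$ and $q\ge2$, and put $h=2q$ and $d=2q^J$. In this section the input $B$ is an upper triangular integer matrix with
$$1\le B_{ii}\le2^\beta,\qquad |B_{ij}|\le B_{ii},\qquad \beta\ge d. \tag{2.2}$$
Set $\tau_0=1/(5000\beta^5)$.

We use Schönhage's algorithm [19]. For a positive definite binary quadratic form with $k$-bit integer coefficients, it finds a unimodular transformation to reduced form in $k(\log k)^{O(1)}$ bit operations. A reduced form has $|\mu_{12}|\le\frac12$ and $\Delta_{11}\le\frac43\Delta_{22}$.

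**Algorithm 2.1.** (The procedure $\mathrm{Reduce}_j(I)$, where $|I|=2q^j$)

**Step 1** Input an approximation $\tilde\Gamma$ of $\Gamma_I$. If $j=0$, return the identity when $\tilde\Delta_{11}\le2\tilde\Delta_{22}$, and otherwise return the transformation that reduces $\tilde\Gamma$.

**Step 2** If $j\ge1$, cut $I$ into $h$ blocks of length $q^{j-1}$ and perform $24h^2\lceil\log\beta\rceil$ rounds. A round executes Step 3 for $a=1,\dots,h-1$ (the forward sweep) and then for $a=h-1,\dots,1$ (the backward sweep).

**Step 3** Let $I'$ be the union of blocks $a$ and $a+1$. Call $\mathrm{Reduce}_{j-1}(I')$ with the restricted approximation, and extend its output by the identity to a matrix $E$ indexed by $I$. Compute factors $\tilde\mu,\tilde\Delta$ with $\tilde\mu^T\tilde\Delta\tilde\mu$ between $e^{-\tau_0}E^T\tilde\Gamma E$ and $e^{\tau_0}E^T\tilde\Gamma E$. Size-reduce $\tilde\mu$, that is, subtract integer multiples of earlier columns from later ones until all $|\tilde\mu_{ij}|\le1$. The result is the new $\tilde\Gamma$.

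**Step 4** After the last round, return the product of all the transformations used, including the size reductions.

We run $\mathrm{Reduce}_J(\{1,\dots,d\})$ on a $\tau_0$-approximation obtained by rounding the factors of $B^TB$, and multiply $B$ by the output. In the analysis, each transformation is regarded as acting on the true basis as soon as it is found. The numbers $\ell_i$ always refer to this true basis.

**Lemma 2.1.** *Algorithm 2.1 can be run with numbers of $O(\beta)$ bits, and every approximation used has $\tau\le1/100$. The $\ell_i$ stay in $[0,\beta]$ and change only in calls of level $0$. Such a call on $\{i,i+1\}$ ends with $\ell_i-\ell_{i+1}\le1$. If it changes these two numbers, then $\ell_i>\ell_{i+1}$ before the call, and the new values lie in $[\ell_{i+1},\ell_i]$ and have the same sum.*

**Proof.** We use induction along the execution. The Loewner inequalities in (2.1) are preserved by congruence and restriction. So Step 3 adds $\tau_0$ to the error of the current call, whatever errors were made inside the subcall. Each of the at most $J$ active calls of positive level executes Step 3 fewer than $48h^3\lceil\log\beta\rceil$ times. Since $h,J\le\beta$, we have $\tau\le50\beta^5\tau_0=1/100$.

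Size reduction does not change the $\ell_i$. Consider a call of level 0. If $\tilde\Delta_{11}\le2\tilde\Delta_{22}$, then $4^{\ell_i-\ell_{i+1}}\le2e^{2\tau}<4$. Otherwise $4^{\ell_i-\ell_{i+1}}>2e^{-2\tau}>1$, and the reduced form satisfies
$$(\tilde\Delta_{11}')^2\le\tfrac43\tilde\Delta_{11}\tilde\Delta_{22}<\tfrac23\tilde\Delta_{11}^2 .$$
As $e^{2\tau}\sqrt{2/3}<1$, we get $\ell_i'<\ell_i$. A nonzero lattice vector is at least as long as the shortest Gram–Schmidt vector. Applied to the projected plane lattice, this gives $\ell_i'\ge\ell_{i+1}$. The sum is preserved because the determinant is. Also $4^{\ell_i'-\ell_{i+1}'}\le\frac43e^{2\tau}<4$. This proves the assertions on the $\ell_i$.

It remains to bound the word length. In (2.1) we have $\|\tilde\mu\|\le d$ and $\|\tilde\mu^{-1}\|\le2^d$. Hence, whenever $\Gamma_I$ has an approximation with $\tau\le1/100$,
$$2^{-2d-1}\le\lambda_{\min}(\Gamma_I)\le\lambda_{\max}(\Gamma_I)\le2d^24^\beta. \tag{2.3}$$
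This holds at the start and end of each call, and after each of its executions of Step 3. The transformation $E$ accumulated between two such moments satisfies $E^T\Gamma_I^{\rm old}E=\Gamma_I^{\rm new}$. Thus $\|E\|,\|E^{-1}\|\le2^{O(\beta)}$.

The matrix factored in Step 3 therefore has eigenvalues between $2^{-O(\beta)}$ and $2^{O(\beta)}$, with absolute constants. By the backward stability of Cholesky factorization [7, Chapter 10], $O(\beta)$ bits suffice to compute its factors to the required accuracy and round them to a fixed dyadic grid. Size reduction is exact on that grid. If the columns are treated from left to right, intermediate entries grow by a factor of at most $2^{O(d)}$. □

**Lemma 2.2.** *After $\mathrm{Reduce}_j(I)$ we have $\mathrm{drop}(I)\le(6h)^j$.*

**Proof.** For $j=0$ this is part of Lemma 2.1. Let $j\ge1$, and suppose that each subcall leaves drop at most $\gamma=(6h)^{j-1}$ on its interval.

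By Lemma 2.1, the following holds throughout the call. The maximum and the sum of the $\ell_i$ over an initial segment of $I$ never increase, and the minimum over a final segment never decreases. Consequently each of the intervals
$$\Big[\min_{v\in I,\,v\ge i}\ell_v,\ \max_{u\in I,\,u\le i}\ell_u\Big],\qquad i\in I, \tag{2.4}$$
can only shrink. The $i$-th one contains $\ell_i$, and their largest length is $\mathrm{drop}(I)$. So the drop never increases.

Consider one round, and let $x_a$ be the mean of the $\ell_i$ in block $a$ at its start. A subcall on blocks $a,a+1$ lowers the first mean and raises the second by the same nonnegative amount. Let $\varphi_a$ be the total of these amounts in the round, put $\varphi_0=\varphi_h=0$, and let $\varphi=\sum_a\varphi_a$. During the round, the mean of block $a$ stays in $[x_a-\varphi_a,\,x_a+\varphi_{a-1}]$. Immediately after a subcall on blocks $a,a+1$ we therefore have
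$$\max_{\text{block }a}\ell_i\le x_{a+1}+\varphi_a+\gamma,\qquad \min_{\text{block }a+1}\ell_i\ge x_a-\varphi_a-\gamma. \tag{2.5}$$
In particular $x_a-x_{a+1}\le\gamma+2\varphi_a$, and so $x_a-x_c\le h\gamma+2\varphi$ for $a\le c$.

Fix a block $c$. In the forward sweep, block $a$ is not touched after the subcall on $a,a+1$. By (2.5), at the end of this sweep all entries before block $c$ are at most $x_c+(h+1)\gamma+3\varphi$. In the same way, at the end of the backward sweep all entries after block $c$ are at least $x_c-(h+1)\gamma-3\varphi$. Both bounds persist. Thus, from the end of the round on,
$$\ell_u-\ell_v\le\rho:=3h\gamma+6\varphi \tag{2.6}$$
whenever $u<v$ are separated by a whole block.

Now follow the next round. Just after its forward subcall on $a,a+1$, inequality (2.6) holds for all $u$ in blocks $1,\dots,a$ and all $v$ in later blocks, and this persists. So after the forward sweep, (2.6) holds whenever $u<v$ lie in different blocks. Just after a backward subcall that contains block $a$, it also holds within block $a$. The intervals (2.4) with $i$ in block $a$ then have length at most $\rho$, and this persists too. Hence $\mathrm{drop}(I)\le3h\gamma+6\varphi$ after the two rounds.

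Finally, take $12h^2$ consecutive pairs of rounds, starting with drop $D$. By (2.4), each $\ell_i$ stays within $D$ of its starting value. The sum of $\varphi_a$ over all these rounds is the decrease in the sum of the first $a$ block means, so it is at most $aD$. The sum of $\varphi$ is thus at most $h^2D/2$, and the first round of some pair has $\varphi\le D/24$. After that pair the drop is at most
$$3h\gamma+D/4\le\max\{6h\gamma,\,D/2\}.$$
Initially $D\le\beta$, so $\lceil\log\beta\rceil$ such groups of rounds leave drop at most $6h\gamma$. □

**Theorem 2.1.** *Fix $J$, let $d=2q^J$ with $q\ge2$, and put $\gamma=12^Jd/2$. Given an upper triangular integer basis of a lattice $\Lambda$ satisfying (2.2), Algorithm 2.1 computes a basis $B'=(b_1',\dots,b_d')$ with*
$$\|b_i'\|\le d\,2^\gamma\lambda_i(\Lambda)\quad(1\le i\le d),\qquad \|B'^{-1}\|\le2^{d+1},$$
*in $d^{3+3/J}\beta(\log\beta)^{O(1)}$ bit operations. The constants depend on $J$.*

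**Proof.** By Lemma 2.2 the final drop is at most $(12q)^J=\gamma$. Among $i$ independent lattice vectors, one lies outside the span of $b_1',\dots,b_{i-1}'$. Hence $\lambda_i\ge\min_{v\ge i}2^{\ell_v}$, and $2^{\ell_u}\le2^\gamma\lambda_i$ for $u\le i$. By (2.1),
$$\|b_i'\|^2\le e^{2\tau}\sum_{u\le i}4^{\ell_u}\le d^24^\gamma\lambda_i^2 .$$
The bound on $B'^{-1}$ follows from (2.3).

There are at most $(48h^3\lceil\log\beta\rceil)^{J-j}$ calls of level $j$. Apart from its subcall, one execution of Step 3 at level $j$ takes $O(q^{3j})$ arithmetic operations. The total is $O(q^{3J+3}\log^J\beta)$ operations on numbers of $O(\beta)$ bits, together with $O(d^3\log^J\beta)$ reductions of binary forms. □

## 3. The iterative algorithm for solving the matrix Eq.(1.1)

From now on the data in (1.1) are integers of at most $L\ge1$ bits. We fix $\eta>0$, and implied constants may depend on $\eta$. Define
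$$\Pi(R)=(R+R^T)\pm S(R+R^T)S,$$
with the plus sign in the bisymmetric case and the minus sign otherwise. As in [22], $\frac14\Pi$ is the orthogonal projector onto $\mathbb S$. We let $\Pi$ act on triples componentwise.

Let $\mathcal A\in\mathbb Z^{3m^2\times3n^2}$ be the matrix that sends $(X,Y,Z)$ to the left-hand side of (1.1) evaluated at $\Pi(X,Y,Z)$. Put $f=4(G_1,G_2,G_3)$.

**Lemma 3.1.** *The range of $\mathcal A^T$ lies in $\mathbb S^3$, and $x^\dagger=\mathcal A^+f$. The condition number of (1.1) is the ratio of the extreme nonzero singular values of $\mathcal A$, if $\mathcal A\ne0$.*

**Proof.** The matrix $\mathcal A$ vanishes on the orthogonal complement of $\mathbb S^3$. On $\mathbb S^3$ it is four times the left-hand side of (1.1). All three assertions follow. □

We work with the smaller Gram matrix of $\mathcal A$:
$$(M,g)=\begin{cases}(\mathcal A^T\mathcal A,\ \mathcal A^Tf),& n\le m,\\ (\mathcal A\mathcal A^T,\ f),& m<n.\end{cases}\tag{3.1}$$
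Its order is $N=3\nu^2$. Choose
$$J=\lceil6/\eta\rceil,\quad q=\lceil(\nu+3)^{1/J}\rceil,\quad d=2q^J,\quad \gamma=12^Jd/2,\quad r=\nu+1,\quad t=d-r .$$
Then $d,\gamma=O(\nu)$ and $t\ge r+4$.

Let $p=2^w$, where $w$ is an integer with $w\ge c_\eta(L+\log(mn))$. For a large enough constant $c_\eta\ge1$, this ensures
$$p>\max\{\|M\|_\infty,\|g\|_\infty,N,d,100\},\qquad p^\nu\ge2^\gamma. \tag{3.2}$$
In this section we solve the regularized system
$$Kz=g,\qquad K=I+pM. \tag{3.3}$$
The matrix $K$ is symmetric, and
$$K\equiv I\pmod p,\qquad \|K^{-1}\|\le1,\qquad \|K\|\le\|K\|_\infty\le p^2. \tag{3.4}$$

**Lemma 3.2.** *After $O(mn(m+n))$ operations on integers of $O(w)$ bits, the following holds for all $k\ge w$. The matrix $M$ can be applied to $O(\nu)$ integer vectors with $k$-bit entries in $O(\nu^{\omega_2+\eta/2}k^{1+\eta/2})$ bit operations. The same bound holds for a product of two matrices with $k$-bit integer entries whose three dimensions are $N,O(\nu),O(\nu)$ in any order.*

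**Proof.** Each component of $\mathcal A$ is a sum of a bounded number of maps $R\mapsto PRP'$ and $R\mapsto PR^TP'$. Adjoints and compositions of such maps have the same form. Hence each component of $M$ is such a sum, with $\nu\times\nu$ integer coefficients that can be computed within the stated preprocessing cost. Multiplying $O(\nu)$ matrices of order $\nu$ by one coefficient is a single product with dimensions $\nu,\nu,O(\nu^2)$.

The exponent $\omega_2$ is invariant under permutations of the three dimensions. Take a fixed bilinear algorithm over $\mathbb Q$ with exponent below $\omega_2+\eta/2$, and clear its denominators. Its $O(\log\nu)$ recursion levels add only $O(\log\nu)$ bits to the entries. Fast integer arithmetic gives the bound. □

**Algorithm 3.1.** (Block lifting over bisymmetric or skew-anti-symmetric matrices)

**Step 1** Set $T=15\nu+30$ and $Q=p^T$. Form $V=(g,v_1,\dots,v_\nu)\in\mathbb Z^{N\times r}$ and $U=(u_1,\dots,u_t)\in\mathbb Z^{N\times t}$. The entries of the $v_i$ and $u_i$ are independent and uniform in $\{0,\dots,p^5-1\}$. Set $R_0=V$.

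**Step 2** For $k=0,\dots,T-1$, compute
$$P_k=R_k\bmod p,\qquad R_{k+1}=\frac{R_k-P_k}{p}-MP_k. \tag{3.5}$$
Put $W=\sum_{k<T}p^kP_k$ and $\Phi=U^TW\bmod Q$. Here all residues are the least nonnegative ones.

**Step 3** Apply Algorithm 2.1, with $\beta=Tw$, to the basis
$$B=\begin{pmatrix}QI_t&\Phi\\0&I_r\end{pmatrix}$$
of the lattice $\Lambda=\{(y,c)\in\mathbb Z^t\times\mathbb Z^r:\ y\equiv\Phi c\pmod Q\}$. Let $\Theta$ consist of the last $r$ rows of the first $r$ columns of the reduced basis. Let $\Psi$ be the residue of $W\Theta$ modulo $Q$ with entries in $(-Q/2,Q/2]$.

**Step 4** Solve $\Theta^T\Theta a=\Theta^Te_1$ by Cholesky factorization with $O(\beta)$ bits. Round $\Psi a$ to a vector $\tilde z$ with entries in $p^{-7}\mathbb Z$. If the factorization completes, $\|\tilde z\|_\infty\le p^2$, and the exact test
$$\|K\tilde z-g\|\le p^{-4} \tag{3.6}$$
is passed, output $\tilde z$. Otherwise start a new trial from Step 1.

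**Remark 3.1.** By (3.2), $\beta\ge\nu w\ge\gamma\ge d$, so $B$ satisfies (2.2). The iteration (3.5) uses integers only. Numbers of $O(\nu w)$ bits occur after it has ended, and their cost is counted in Theorem 3.1.

**Lemma 3.3.** *All entries of the $R_k$ have absolute value at most $p^5$, and $KW\equiv V\pmod Q$.*

**Proof.** The bound holds for $R_0$. If it holds for $R_k$, the entries of $R_{k+1}$ are at most $p^4+1+p^2\le p^5$ in absolute value. By (3.5), $R_k=KP_k+pR_{k+1}$. Hence $V=KW+QR_T$. □

For an integer matrix $V$ with $N$ rows, let $\Lambda(V)$ be the lattice of integer vectors $c$ such that $K^{-1}Vc$ is integral. It has full rank. The denominators of $K^{-1}g$ can have order $\nu^2$ digits in base $p$. The next lemma shows that $\Lambda(V)$ nevertheless contains $r$ independent vectors with $O(\nu)$ digits. We use Banaszczyk's transference theorem [1]: a lattice of rank $k$ satisfies $\lambda_k(\Lambda)\lambda_1(\Lambda^*)\le k$.

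**Lemma 3.4.** *With probability at least $3/4$, both of the following hold:*

*(a) $\lambda_r(\Lambda(V))\le p^{7\nu+1}$ and $\lambda_t(\Lambda(U))\le p^{7\nu+1}$;*

*(b) if $c\in\mathbb Z^r$ and $U^TK^{-1}Vc$ is integral, then $K^{-1}Vc$ is integral.*

**Proof.** We first replace the random columns by uniform ones modulo $K\mathbb Z^N$. The integer points of $K[0,1)^N$ represent the classes of $\mathbb Z^N/K\mathbb Z^N$, and their entries are at most $p^2$ in absolute value. Adding an independent uniformly chosen representative to a random column makes its class uniform. This changes the distribution of the column by at most $Np^2/p^5$ in total variation. Properties (a) and (b) depend only on the classes of the columns. At a loss of $dN/p^3\le1/p$ in probability, we may thus assume that the classes of the random columns are independent and uniform.

The group $\mathcal G=K^{-1}\mathbb Z^N/\mathbb Z^N$ has order $\det K\le p^{6\nu^2}$. If $y\in\mathcal G$ has order $s$, then $s$ is the least common denominator of its entries. Since $K$ is symmetric, $v\mapsto v^Ty\bmod1$ is a homomorphism from $\mathbb Z^N/K\mathbb Z^N$ onto $s^{-1}\mathbb Z/\mathbb Z$. So its values at the random columns are independent and uniform on this cyclic group.

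(a) We have $\Lambda(V)^*=\mathbb Z^r+V^TK^{-1}\mathbb Z^N$. Put $\delta=p^{-7\nu}$, and suppose that $\xi\in\Lambda(V)^*$ satisfies $0<\|\xi\|<\delta$. Then $\xi\equiv V^Ty\pmod{\mathbb Z^r}$ for some $y\in\mathcal G$, of order $s$ say. Some entry of $\xi$ is a nonzero multiple of $1/s$, so $s>1/\delta$.

For a fixed $y$ of such an order, $v_i^Ty$ is within $\delta$ of an integer with probability at most $(2\delta s+1)/s\le3\delta$. A union bound gives
$$\Pr\big[\lambda_1(\Lambda(V)^*)<\delta\big]\le p^{6\nu^2}(3\delta)^\nu=(3p^{-\nu})^\nu\le3/p .$$
Outside this event, transference gives $\lambda_r(\Lambda(V))\le r/\delta\le p^{7\nu+1}$. The same argument applies to $U$, which has $t\ge\nu$ random columns.

(b) Fix $V$, and let $\mathcal H\subseteq\mathcal G$ be generated by the $r$ columns of $K^{-1}V$. If (b) fails, the map $y\mapsto U^Ty\bmod\mathbb Z^t$ has a nonzero kernel in $\mathcal H$. This kernel contains an element of some prime order $s$. The group $\mathcal H$ has fewer than $s^r$ elements of order $s$, and each lies in the kernel with probability $s^{-t}$. Hence (b) fails with probability at most
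$$\sum_{s\ge2}s^{r-t}\le\sum_{s\ge2}s^{-4}<0.09 .$$

The total failure probability is below $7/p+0.09<1/4$. □

**Lemma 3.5.** *If (a) and (b) hold, then $\Theta$ is nonsingular, $\|\Theta\|,\|\Theta^{-1}\|\le2^{O(\beta)}$, and*
$$K^{-1}V=\Psi\Theta^{-1}. \tag{3.7}$$

**Proof.** Put $\Omega=U^TK^{-1}V$ and $H=p^{7\nu+14}$. By (3.2) and (3.4),
$$\|U\|,\|V\|\le p^6,\qquad\|\Omega\|\le p^{12},\qquad d\,2^\gamma H^2<Q. \tag{3.8}$$
Since $K\equiv I\pmod p$, it is invertible modulo $Q$. So Lemma 3.3 gives
$$Wc\equiv K^{-1}Vc\pmod Q\qquad\text{for all }c\in\Lambda(V). \tag{3.9}$$
Thus $(\Omega c,c)\in\Lambda$ for $c\in\Lambda(V)$. By (a) and (3.8), $\lambda_r(\Lambda)\le H$. By Theorem 2.1, each of the first $r$ vectors of the reduced basis $B'$ has norm at most $d2^\gamma H$.

Let $(y,c)$ be one of these vectors, and take $a\in\Lambda(U)$ with $\|a\|\le p^{7\nu+1}$. The vector $K^{-1}Ua$ is integral, so
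$$a^T\Phi\equiv(K^{-1}Ua)^TKW\equiv(K^{-1}Ua)^TV=a^T\Omega\pmod Q .$$
Therefore $a^T(y-\Omega c)$ is an integer multiple of $Q$. Its absolute value is at most
$$\|(a,-\Omega^Ta)\|\,\|(y,c)\|\le H\cdot d2^\gamma H<Q,$$
so it is zero. By (a), such vectors $a$ span $\mathbb R^t$. Hence $y=\Omega c$.

The first $r$ columns of $B'$ are thus $\binom{\Omega\Theta}{\Theta}$. For every $\xi\in\mathbb R^r$ we obtain
$$\|\xi\|\le\|B'^{-1}\|\,(1+\|\Omega\|)\,\|\Theta\xi\|\le2^{d+2}p^{12}\|\Theta\xi\| .$$
This proves the assertions on $\Theta$.

The matrix $\Omega\Theta$ is integral, so $K^{-1}V\Theta$ is integral by (b). By (3.9) it is congruent to $W\Theta$ modulo $Q$. Its entries are at most $p^6d2^\gamma H<Q/2$ in absolute value. Hence it equals $\Psi$. □

**Theorem 3.1.** *Let the data in (1.1) be $L$-bit integers, and let $w\ge c_\eta(L+\log(mn))$. Every output of Algorithm 3.1 satisfies $\|\tilde z-K^{-1}g\|\le p^{-4}$. A trial makes $15\nu+30$ iteration steps and produces an output with probability at least $3/4$. After the preprocessing of Lemma 3.2 and the computation of $g$, a trial costs $O(\nu^{1+\omega_2+\eta}w^{1+\eta})$ bit operations.*

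**Proof.** The error bound follows from (3.6) and $\|K^{-1}\|\le1$.

Suppose that (a) and (b) hold. By (3.7), $K^{-1}g=\Psi\Theta^{-1}e_1$. The norms of $\Psi$, $\Theta$ and $\Theta^{-1}$ are at most $2^{O(\beta)}$. So a precision of $O(\beta)$ bits in Step 4 gives every entry of $\tilde z$ with error at most $p^{-7}$. Then $\|\tilde z-K^{-1}g\|\le p^{-6}$, and both tests are passed by (3.2) and (3.4). Lemma 3.4 gives the probability.

We now count the cost, using Lemmas 3.2 and 3.3.

- The $T$ steps (3.5) cost $O(\nu\cdot\nu^{\omega_2+\eta/2}w^{1+\eta/2})$.
- The products $U^TW$ and $W\Theta$ have factors with entries of $O(\beta)=O(\nu w)$ bits. They cost $O(\nu^{\omega_2+\eta/2}(\nu w)^{1+\eta/2})$.
- By Theorem 2.1 and $3/J\le\eta/2$, the lattice reduction costs $O(\nu^{4+\eta}w^{1+\eta})$.
- Step 4 takes $O(\nu^3)$ operations on numbers of $O(\nu w)$ bits.

Since $\omega_2\ge3$, each term is within the stated bound. □

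## 4. The least norm solution

The system (3.3) is a Tikhonov regularization of (1.1) with parameter $1/p$. Indeed, put
$$x_p=p(I+p\mathcal A^T\mathcal A)^{-1}\mathcal A^Tf=p\mathcal A^T(I+p\mathcal A\mathcal A^T)^{-1}f .$$
By (3.1), $x_p=pK^{-1}g$ if $n\le m$, and $x_p=p\mathcal A^TK^{-1}g$ if $m<n$.

**Lemma 4.1.** *Suppose that $\mathcal A^Tf\ne0$ and that the condition number of (1.1) is at most $\kappa$. Then*
$$x_p\in\mathbb S^3,\qquad \|x_p-x^\dagger\|\le\frac{\kappa^2}{p}\|x^\dagger\|,\qquad\|x^\dagger\|\ge\frac1p .$$

**Proof.** The first assertion follows from Lemma 3.1. Both $x_p$ and $x^\dagger$ lie in the range of $\mathcal A^T$. Along a right singular vector with singular value $\sigma>0$, the component of $x^\dagger-x_p$ is $1/(1+p\sigma^2)$ times that of $x^\dagger$. As $\mathcal A$ is a nonzero integer matrix, $\|\mathcal A\|\ge1$ and $\sigma\ge1/\kappa$. This proves the second assertion.

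Finally, $\mathcal A^T\mathcal Ax^\dagger=\mathcal A^Tf$ is a nonzero integer vector, while $\|\mathcal A\|^2=\|M\|<p$. This proves the third. □

**Theorem 4.1.** *Fix $\eta>0$. Let the data in (1.1) be integers of at most $L$ bits, let $0<\varepsilon<1$, and let an upper bound $\kappa$ on the condition number be given. Whether or not (1.1) is consistent, Algorithm 3.1 yields a triple $\tilde x$ of bisymmetric (respectively, skew-anti-symmetric) matrices with*
$$\|\tilde x-x^\dagger\|\le\varepsilon\|x^\dagger\| .$$
*The expected number of trials is at most $4/3$, and each makes $15\nu+30$ block steps, where $\nu=\min\{m,n\}$. The expected number of bit operations is*
$$O\Big(\big(\nu^{1+\omega_2+\eta}+mn(m+n)\big)\big(L+\log(mn\kappa/\varepsilon)\big)^{1+\eta}\Big),$$
*and $1+\omega_2\le33/8$.*

**Proof.** Compute $\mathcal A^Tf$ exactly. If it is zero, then $x^\dagger=0$ and we return zero. Otherwise let $w$ be the least integer with $w\ge c_\eta(L+\log(mn))$ and $p=2^w\ge2\kappa^2/\varepsilon$. Then $w=O(L+\log(mn\kappa/\varepsilon))$. Run Algorithm 3.1 and form, without rounding,
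$$\tilde x=\begin{cases}\frac p4\,\Pi\tilde z,&n\le m,\\ p\,\mathcal A^T\tilde z,&m<n.\end{cases}$$
In both cases $\tilde x\in\mathbb S^3$. We have $\frac14\Pi x_p=x_p$ and $\|\mathcal A\|<p^{1/2}$. So Theorem 3.1 gives $\|\tilde x-x_p\|\le p^{3/2}p^{-4}\le p^{-2}$. By Lemma 4.1,
$$\|\tilde x-x^\dagger\|\le\frac{1+\kappa^2}{p}\|x^\dagger\|\le\varepsilon\|x^\dagger\| .$$
The preprocessing and the applications of $\mathcal A^T$ and $\Pi$ take $O(mn(m+n))$ operations on numbers of $O(w)$ bits. The trials are independent, so the rest follows from Theorem 3.1 and (1.2). □

The following example shows that no sharper analysis of the MCG method can give a linear number of steps.

**Example 4.1.** Let $n\ge4$ and $k=\min\{m,\lfloor n/4\rfloor\}$. For $X\in\mathbb S$, the entries $X_{i,k+j}$ with $1\le i,j\le k$ are independent parameters. Up to sign, each occupies four positions of $X$. Let $\pi_1,\dots,\pi_{2k}$ be the first $2k$ primes. Choose $A_2$ and $B_2$ so that
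$$(A_2XB_2)_{ij}=\pi_i\pi_{k+j}X_{i,k+j}\qquad(1\le i,j\le k)$$
and all other entries of $A_2XB_2$ vanish. Let $G_2$ have ones in these $k^2$ positions, and let all remaining data be zero.

The system is consistent. Its operator $\mathcal L$ on $\mathbb S^3$ has the $k^2$ distinct nonzero singular values $\pi_i\pi_{k+j}/2$. The right-hand side $G$ has a nonzero component along each corresponding left singular vector. After $s$ MCG steps from zero, the residual is $\chi(\mathcal L\mathcal L^T)G$ for a polynomial $\chi$ with $\chi(0)=1$ and degree at most $s$. It can vanish only if $s\ge k^2$.

Thus the MCG method needs order $\nu^2$ steps to terminate. Here $L=O(\log(2\nu))$, and the condition number is polynomial in $\nu$.

**Remark 4.1.** A step (3.5) applies $M$ to $\nu+1$ vectors, so the total number of matrix-vector products is still of order $\nu^2$. The saving in total cost comes from evaluating them in batches by fast rectangular multiplication. With classical multiplication, the exponent in Theorem 4.1 becomes $5+\eta$.

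## 5. Conclusions

For integer data and a known bound on the condition number, we have computed the least norm least squares solution of (1.1) to any prescribed relative accuracy. The result holds over bisymmetric and over skew-anti-symmetric matrices, and it assumes neither consistency nor exact real arithmetic. The expected number of block steps is linear in $\min\{m,n\}$. For $m=n$, the exponent of the expected bit complexity is at most $33/8$. The analysis is asymptotic and its constants are large, so we make no claim about practical speed and report no numerical experiments.
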